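# How much accuracy is lost by computing with neural networks? – A short proof that the Thesing–Hansen constant is 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thesing and Hansen's theorem says that if a family of functions on $[0,1]^{d_1}$ can be computed from point samples to uniform accuracy $\epsilon$, then an algorithm can compute ReLU neural networks (NNs) approximating its members to accuracy $12\epsilon$. We give a short, self-contained proof in the standard oracle model, using one bisection argument and one explicit NN with three hidden layers. The proof replaces 12 by 1, which answers a question of Thesing and Hansen. We also prove their converse implication and determine when their sampling bound holds. Their number and accuracy of samples always yield a NN with error at most $3\epsilon/2$. The literal claim that such samples yield error below $\epsilon$ is false in general, and we prove it under a condition that we show cannot be weakened.

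## 1 Introduction

The existence of an accurate NN does not guarantee that an algorithm can find it. There are problems for which suitable NNs exist, yet can be computed only down to a positive approximation threshold [1]. This is an instance of generalised hardness of approximation (GHA), first documented in optimisation [2]. Such a threshold might belong to the problem itself, or it might be caused by the demand that the answer be a NN. For function approximation from point samples, L. Thesing and A. C. Hansen [3, Theorem 4.1] bound the cost of this demand by a factor of 12, and leave the following question open:

*If some algorithm evaluates a family of functions to accuracy $\epsilon$, can an algorithm also produce NNs that achieve this same accuracy?*

The answer is yes, and the sharp statement has a very short proof.

**Theorem 1.1 (Informal version of Theorem 4.1(i)–(ii))** *Let $\mathcal F$ be a family of functions $[0,1]^{d_1}\to\mathbb R^{d_2}$, accessed through dyadic point samples of any requested precision. If an algorithm evaluates every $f\in\mathcal F$ at every point with error less than $\epsilon$, then an algorithm computes, for every $f\in\mathcal F$, a ReLU NN with error less than $\epsilon$ at every point. Conversely, computable NNs with error at most $\epsilon'<\epsilon$ give an evaluation algorithm with error less than $\epsilon$.*

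The classical way to build an approximant is to bound the variation of $f$, evaluate $f$ on a fine grid, interpolate, and realise the interpolant as a NN. The errors of these stages add up. We use instead that an algorithm which has halted has read its argument only to finite precision. Its output is therefore already $\epsilon$-accurate on a whole neighbourhood, and averaging outputs where the neighbourhoods overlap adds no error.

The theorem in [3] also contains a bound on the number and accuracy of samples. This clause needs a correction, which is given by Theorem 4.1(iii) and Proposition 4.3.

## 2 Preliminaries on computing from point samples

We use the notions of [3]. Put $K=[0,1]^{d_1}$. Both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm, and all functions are single-valued. An *algorithm* is a deterministic oracle Turing machine. Its outputs are finite strings, describing rational vectors or NNs with rational weights. A *grid point* is an element of $\mathcal X_l=\{0,2^{-l},\dots,1-2^{-l}\}^{d_1}$ for some $l\in\mathbb N$.

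**Definition 2.1 (Oracles)** A *point oracle* for $x\in K$ is a map $\psi_x:\mathbb N\to\mathbb Q^{d_1}$ with $\|\psi_x(k)-x\|\le 2^{-k}$ for all $k$. A *sample of accuracy $\delta$* of $f:K\to\mathbb R^{d_2}$ at a grid point $v$ is any $y\in\mathbb Q^{d_2}$ with $\|y-f(v)\|\le\delta$. A *sampling oracle* $\psi_f$ is a map which, given a grid point and $k\in\mathbb N$, returns a sample of accuracy $2^{-k}$ at that point.

**Definition 2.2** A family $\mathcal F$ of functions $K\to\mathbb R^{d_2}$ is *$\epsilon$-computable from point samples* if there is an algorithm $\Gamma$ which, for all $f\in\mathcal F$, all $x\in K$ and all oracles $\psi_f,\psi_x$, halts with
$$\|\Gamma(\psi_f,\psi_x)-f(x)\|<\epsilon .$$

**Remark 2.3** As usual in computable analysis [4, 5], an oracle is an external source of information, and every real point has one. The oracles in [3] are called recursive, but this cannot be meant to confine Definition 2.2 to computable points $x$, since the theorem of [3] would then fail for every constant. Indeed, for non-computable $z$ the output $0$ would compute the family $\{a\mathbf 1_{\{z\}}:a>0\}$, whereas no continuous function is uniformly closer than $a/2$ to $a\mathbf 1_{\{z\}}$.

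The next notion is needed only for the sampling bound.

**Definition 2.4 (Modulus of variation)** For $h\geq 0$ let
$$\omega_f(h)=\sup\{\|f(x)-f(x')\|: x,x'\in K,\ \|x-x'\|_2\le h\}.$$
Given $\omega:\mathbb R_+\to\mathbb R_+$, write $\mathcal F_\omega=\{f\in\mathcal F:\omega_f\le\omega\}$ and $\omega_0=\inf_{h>0}\omega(h)$.

## 3 Neural networks and local approximations

Let $\sigma(t)=\max\{0,t\}$, applied to vectors coordinatewise. A *NN with $L-1$ hidden layers* is a map $W_L\circ\sigma\circ\dots\circ\sigma\circ W_1$, specified by affine maps $W_l(z)=A_lz+b_l$ with rational coefficients.

**Definition 3.1** The family $\mathcal F$ is *$\epsilon$-neural network-computable* if there is an algorithm which, given any sampling oracle for any $f\in\mathcal F$, outputs a NN $\Psi$ with $\|\Psi(x)-f(x)\|\le\epsilon$ for all $x\in K$.

We construct only one NN. It joins together values prescribed on boxes.

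**Lemma 3.2** *Let $B_i=\prod_{j=1}^{d_1}[a_{ij},b_{ij}]$, $i=1,\dots,m$, be boxes with rational corners that cover $K$. Let $y_1,\dots,y_m\in\mathbb Q^{d_2}$, and let $r>0$ be rational. From these data one can compute a NN $\Psi$ with three hidden layers such that, for each $x\in K$, the value $\Psi(x)$ is a convex combination of those $y_i$ for which $\operatorname{dist}(x,B_i)<r$.*

*Proof.* Set $t_0=1$ and, for $i=1,\dots,m$,
$$
u_i=\sum_{j=1}^{d_1}\big(\sigma(a_{ij}-x_j)+\sigma(x_j-b_{ij})\big),\qquad
g_i=\sigma(1-u_i/r),\qquad
t_i=\sigma(1-g_1-\dots-g_i).
$$
These formulas give the three hidden layers, and the output is
$$\Psi(x)=\sum_{i=1}^m (t_{i-1}-t_i)\,y_i .$$
The number $u_i$ is the $\ell^1$-distance from $x$ to $B_i$. Hence $g_i=1$ if $x\in B_i$, and $g_i=0$ if $\operatorname{dist}(x,B_i)\ge r$. For $x\in K$, all $g_i$ are non-negative and at least one equals 1, so $1=t_0\ge t_1\ge\dots\ge t_m=0$. Thus the coefficients $t_{i-1}-t_i$ are non-negative and sum to 1, and the $i$th one vanishes whenever $g_i=0$. $\square$

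## 4 The main theorem – Do NNs reach the best computable accuracy?

Parts (i), (ii) and (iii) below correspond to the three assertions of [3, Theorem 4.1].

**Theorem 4.1** *Let $\epsilon>0$ and let $\mathcal F$ be a family of functions $K\to\mathbb R^{d_2}$.*

*(i) If $\mathcal F$ is $(\epsilon-2^{-b})$-neural network-computable for some $b\in\mathbb N$, then it is $\epsilon$-computable from point samples.*

*(ii) If $\mathcal F$ is $\epsilon$-computable from point samples, then it is $\epsilon$-neural network-computable, and in particular $12\epsilon$-neural network-computable. The NNs can be taken to have three hidden layers and error less than $\epsilon$ at every point of $K$.*

*(iii) Let $\omega:\mathbb R_+\to\mathbb R_+$, let $\tilde N\geq 1$ be an integer with $\omega(d_1^{1/2}/\tilde N)\le\epsilon$, and let $N=\tilde N^{d_1}$ and $\delta>0$.*

- *(a) From $N$ samples of accuracy $\delta$ at fixed grid points, an algorithm computes for each $f\in\mathcal F_\omega$ a NN with error at most $\omega(d_1^{1/2}/\tilde N)+\delta$ on $K$. For the accuracy $\delta=\epsilon/(2\tilde N^{1/2})$ of [3], this is at most $3\epsilon/2$.*
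- *(b) If $\omega_0+\delta<\epsilon$, then $\mathcal F_\omega$ is $\epsilon$-computable from at most $N$ samples of accuracy $\delta$. In fact one sample suffices, at a grid point depending on the argument. For $\delta=\epsilon/(2\tilde N^{1/2})$, the condition holds whenever $\omega_0<\epsilon/2$, and so for every modulus of continuity.*

*Proof.* **(i)** Compute a NN $\Psi$ with error at most $\epsilon-2^{-b}$. Since $\sigma$ is 1-Lipschitz, the product $\Lambda$ of the maximal absolute row sums of the matrices $A_l$ is a rational Lipschitz bound for $\Psi$ on $\mathbb R^{d_1}$. Find $k$ with $\Lambda2^{-k}<2^{-b}$ and output the rational vector $\Psi(\psi_x(k))$. Its distance from $f(x)$ is at most $\Lambda2^{-k}+\epsilon-2^{-b}<\epsilon$.

**(ii)** Let $\Gamma$ be as in Definition 2.2, and fix $f\in\mathcal F$ and $\psi_f$. Bisecting $K$ in all coordinates $n$ times gives the closed *cubes of level $n$*, of side $2^{-n}$. Such a cube $C$ has a chain of ancestors $K=C_0\supset\dots\supset C_n=C$, with centres $c_0,\dots,c_n$.

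The *trial on $C$* runs $\Gamma$ with $\psi_f$ for at most $n$ steps. It answers a query $k$ to the point oracle by $c_k$ if $k\le n$, and is abandoned if $k>n$. Call $C$ *settled* if $\Gamma$ halts during the trial, and denote the output by $y_C$. Each trial is a finite computation. Our algorithm is the following.

> Find the first $n$ for which all cubes of level $n$ are settled. Output the NN of Lemma 3.2 for these cubes, the values $y_C$, and $r=2^{-n-1}$.

*The algorithm halts.* Otherwise there are infinitely many unsettled cubes. By the pigeonhole principle we can then choose cubes $K=C_0\supset C_1\supset\cdots$, one of each level, each containing infinitely many unsettled cubes. Their centres form a point oracle for their common point $x\in K$, so $\Gamma$ halts on this oracle. Let $n$ exceed both the running time and all queries made to the point oracle. The trial on any subcube of $C_n$ reproduces this computation. Thus all subcubes of $C_n$ are settled, a contradiction.

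*The output is accurate.* Let $x\in K$, and let $C$ be a cube of the final level $n$ with $\operatorname{dist}(x,C)<2^{-n-1}$. The centres of its ancestors satisfy
$$\|x-c_k\|<2^{-n-1}+2^{-k-1}\le2^{-k},\qquad k=0,\dots,n .$$
Hence $c_0,\dots,c_n$ extends to a point oracle for $x$. On that oracle $\Gamma$ repeats the trial on $C$, so $\|y_C-f(x)\|<\epsilon$. By Lemma 3.2, $\Psi(x)$ is a convex combination of such vectors $y_C$. Therefore $\|\Psi(x)-f(x)\|<\epsilon$.

**(iii)** For (a), divide $K$ into $N$ cubes $B_i$ of side $h=1/\tilde N$. Fix a grid point $v_i$ within $h/4$ of the centre of $B_i$, let $y_i$ be the sample at $v_i$, and apply Lemma 3.2 with $r=h/4$. If $x\in K$ and $\operatorname{dist}(x,B_i)<r$, then $\|x-v_i\|\le h$, so
$$\|y_i-f(x)\|\le\delta+\omega_f(d_1^{1/2}h)\le\delta+\omega(d_1^{1/2}/\tilde N).$$
The convex combination $\Psi(x)$ obeys the same bound.

For (b), fix $\rho>0$ with $\omega(\rho)+\delta<\epsilon$, and $l$ with $3d_1^{1/2}2^{-l}\le\rho$. Output the sample at a point $v\in\mathcal X_l$ nearest to $\psi_x(l)$. Some point of $\mathcal X_l$ lies within $2^{-l}$ of $x$, so $\|v-x\|\le3\cdot2^{-l}$. Thus $\|v-x\|_2\le\rho$, and the error is at most $\omega(\rho)+\delta<\epsilon$. $\square$

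**Remark 4.2** If $\tilde N=2^l$, the points $v_i$ in (a) can be taken to be exactly those of $\mathcal X_l$. Take $r=h/2$, and let $B_i$ be the cube of side $h$ centred at $v_i$, extended up to 1 in each coordinate in which $v_i$ equals $1-h$. These boxes cover $K$, and again $\|x-v_i\|\le h$ whenever $x\in K$ and $\operatorname{dist}(x,B_i)<r$.

Read literally, the last assertion of [3, Theorem 4.1] is (b) with $\delta=\epsilon/(2\tilde N^{1/2})$ and without the condition $\omega_0+\delta<\epsilon$. The following example shows that it fails whenever this condition does.

**Proposition 4.3** *Let $\epsilon>0$ and $\omega_0\le\epsilon$. There is a family $\mathcal F=\mathcal F_\omega$, $\epsilon$-computable from point samples, with the following property. For every $\delta>0$, any algorithm that receives only samples of accuracy $\delta$, however many, has error at least $\omega_0+\delta$ on some input.*

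*Proof.* We may take $d_2=1$, padding with zero coordinates otherwise. The point $z=(1/3,\dots,1/3)$ is not a grid point. Let
$$\mathcal F=\{\pm(a+\omega_0\mathbf 1_{\{z\}}):a>0\}.$$
Each member has $\omega_f(0)=0$ and $\omega_f(h)=\omega_0$ for $h>0$, so $\mathcal F=\mathcal F_\omega$.

To compute $\mathcal F$, fix a rational $q$ with $|q-\omega_0/2|<\epsilon/4$. Sample $f(0)$ with decreasing errors $2^{-k}\le\epsilon/4$ until the sample $p$ satisfies $|p|>2^{-k}$. This happens because $f(0)\ne0$, and then $p$ has the sign of $f$. The output $p+\operatorname{sign}(p)\,q$ has error less than $\epsilon/4+\omega_0/2+\epsilon/4\le\epsilon$ at every point.

On the other hand, $0$ is a sample of accuracy $\delta$ at every grid point for both of the functions $\pm(\delta+\omega_0\mathbf 1_{\{z\}})$. Given these samples and a fixed oracle for $z$, an algorithm returns the same output for both. Their values at $z$ differ by $2(\omega_0+\delta)$. $\square$

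In particular, the admissible choice $\omega\equiv\epsilon$ contradicts the literal claim for every $\tilde N$. It also shows that the error bound in (a) cannot be lowered in general.

### 4.1 Consequences, open problems and relation to earlier work

Theorem 4.1 settles the question of accuracy and leaves the question of cost.

- *The approximation thresholds coincide.* By (i) and (ii), the infimum of the $\epsilon$ for which $\mathcal F$ is $\epsilon$-computable from point samples equals the infimum of those for which it is $\epsilon$-neural network-computable. This answers the first question in [3, Section 4.1]. In this model, requiring the output to be a NN does not move the computability threshold in GHA.
- *The size of the NNs.* The NN in (ii) has $(2d_1+2)2^{nd_1}$ hidden neurons, where the final level $n$ depends on $\Gamma$ and $\psi_f$. We make no claim of efficiency. It would be useful to know for which families the threshold can be approached by small NNs.

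The ingredients of the proof have the following precedents.

- *The theorem of Thesing and Hansen.* The model and the statement with constant 12 are from [3]. That paper does not print a proof, and we know of no other published one. It prepares for the theorem with a bound on the modulus of variation of $\epsilon$-computable functions [3, Theorem 2.6], which already carries a factor of 4. Our proof of (ii) never compares two values of $f$, so it needs neither this bound nor any splitting of the error. Part (i) uses the standard product bound for the Lipschitz constant (see [6]), as indicated in [3].
- *Computable analysis.* The halting argument in (ii) is König's lemma, applied as in the classical proof that a computable function on a compact interval has a computable modulus of continuity; see K. Ko [4] and K. Weihrauch [5]. For functions computable to every accuracy, the classical counterpart of (ii) is the effective Weierstrass theorem of M. B. Pour-El and J. Caldwell [7]. Constant factors are harmless there. Here only one accuracy is available and $f$ may be discontinuous, which is why we keep the outputs of the halting computations rather than extract a modulus from them.
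- *Partitions of unity.* Averaging locally valid values inside a convex set is the basic device of E. Michael's selection theory [8]. The telescoping sum in Lemma 3.2 is an additive form of the familiar product construction of a partition of unity [9, Theorem 2.13].
- *NNs built from samples.* Estimates of the type (iii)(a) are well known. D. Yarotsky [10] and R. Hong and A. Kratsios [11] interpolate on triangulations, while P. Petersen and J. Zech [12, Section 9.2] use maxima and minima of cones. These constructions give further information, such as control of the regularity of the NN in [11, 12]. Lemma 3.2 needs no triangulation and no subnetwork for maxima.
- *From algorithms to NNs.* O. Bournez, J. Cohen and A. Wurm [13] construct a fixed recurrent NN that approximates any computable function from an encoding of it. A. Kratsios et al. [14] translate real-valued circuits into NNs gate by gate, with bounds on the size. Both start from a description of the function or circuit. In our setting $f$ is known only through an oracle, and the NN does not simulate $\Gamma$ but stores finitely many of its outputs.
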